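# When Oracles Help Confident and Essentially Consistent Partial Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial learner succeeds on a recursive function if exactly one of its hypotheses occurs infinitely often and this hypothesis is correct. Gao and Stephan studied three restrictions: confidence, essential class consistency and essential global consistency. This paper determines, for all three, the oracles which add no learning power. For confident partial learning these are the sets recursive in a 1-generic set below the halting problem. For the other two criteria they are the recursive sets.

The first result is a case of a transfer theorem. If $B$ is high or computes no diagonally non-recursive function, then $B$ can replace an arbitrary oracle $A$ in confident partial learning iff it can do so in explanatory learning. This settles the comparison of r.e. oracles. A different law holds for oracles above a common PA-complete set: there $B$ can replace $A$ iff $B$ is omniscient or every $A''$-recursive function is majorised by a $B''$-recursive one. Finally, every oracle which computes a diagonally non-recursive function is omniscient for essentially class consistent partial learning, while the omniscient oracles of the global version are exactly those of hyperimmune degree.

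## 1 Introduction

In Gold's model of explanatory learning [8], a learner reads the values of a recursive function and has to converge to a program for it. Osherson, Stob and Weinstein [14] asked only that one correct program recur infinitely often and that no other program do so. Under this criterion, *partial learning*, a single learner succeeds on all recursive functions.

Gao and Stephan [5] obtained non-trivial criteria by adding constraints. A *confident* partial learner, a notion going back to Gao, Stephan, Wu and Yamamoto [6], has to repeat exactly one hypothesis infinitely often on every input, recursive or not. An *essentially consistent* learner may issue only finitely many hypotheses which fail to reproduce the data seen. This is demanded either on the class to be learnt or globally.

The resources which a criterion needs are traditionally measured by oracles. Say that $B$ *can replace* $A$ if every class learnable with $A$ is learnable with $B$. An oracle is *omniscient* if it makes all recursive functions learnable, and *trivial* if the empty set can replace it.

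For explanatory learning, Adleman and Blum [1] found the omniscient oracles and Slaman and Solovay [17] the trivial ones. Fortnow et al. [4] and Kummer and Stephan [12] studied further criteria and the ordering between the extremes. For consistent partial learning, Jain and Stephan [10] showed that the oracles of hyperimmune degree are omniscient and all others trivial.

For the three criteria considered here, the results of Gao and Stephan [5] on oracles concern the top of the ordering. For confident partial learning, omniscient oracles are high$_2$, and high$_2$ oracles above a low PA-complete set are omniscient. For essentially class consistent partial learning, PA-complete oracles are omniscient. The present paper investigates the ordering itself. Call an oracle *DNR* if it computes a diagonally non-recursive function. The main results are as follows.

1. Let $B$ be high or not DNR, and let $A$ be arbitrary. Then $B$ can replace $A$ in confident partial learning iff it can replace $A$ in explanatory learning (Theorem 12). So the two criteria have the same trivial oracles. For r.e. sets, $B$ can replace $A$ iff $A\le_T B$ or $B$ is high.
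2. Let $A$ and $B$ compute a common PA-complete set. Then $B$ can replace $A$ in confident partial learning iff $B$ is omniscient or every $A''$-recursive function is majorised by a $B''$-recursive one (Theorem 17).
3. For essentially class consistent partial learning, every DNR oracle is omniscient (Theorem 19), and only the recursive oracles are trivial (Corollary 25).
4. For essentially globally consistent partial learning, the omniscient oracles are those of hyperimmune degree. If $B$ is any other oracle, then every $A>_T B$ is strictly more powerful than $B$ (Corollary 27).

The first result does not follow from the theory of explanatory learning. Confident partial learners can learn all finite unions of explanatorily learnable classes, and they can use the double jump of their oracle. Indeed, the transfer fails for some DNR oracles. Under its hypothesis on $B$, the theorem says that this additional power never makes up for a missing oracle. The last two results show that permitting finitely many inconsistencies makes every non-recursive oracle useful, including the continuum many which are trivial for consistent partial learning.

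Several ingredients come from earlier work. The approximations in Section 4 are modelled on the $\Sigma_1$-correct approximations of 1-generic sets; see Haught [9]. The use of genericity to remove an oracle from an explanatory learner goes back to Gasarch and Pleszkoch [7], and the corresponding lower bounds are in [12, 17]. The proofs also use locking arguments in the style of Blum and Blum [2], the padding technique of [5], and amalgamation of programs; see [20].

The paper does not compare all pairs of oracles, and it does not characterise omniscience in general for the first two criteria. Section 7 lists the remaining cases.

## 2 Notation

Unexplained recursion-theoretic notions can be found in Soare [18]. Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$, and let $\varphi_{e,s}$ be the part of $\varphi_e$ computed within $s$ steps. $REC$ is the class of recursive functions, $\operatorname{ind}(f)$ is the least index of $f\in REC$, and $\mathbb K$ is the halting problem. The function $pad$ is recursive and one-one, with $\varphi_{pad(e,c)}=\varphi_e$. Tuples are coded bijectively, and the code of a tuple is at least as large as each component.

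The letters $\sigma,\tau,\xi,\eta$ denote strings over $\mathbb N$, and $\alpha,\beta$ denote binary strings. Concatenation is written as juxtaposition and the prefix relation as $\preceq$. Sets are identified with their characteristic functions. Put $f[n]=f(0)\ldots f(n)$. A partial function *extends* $\sigma$ if it is defined and equal to $\sigma(x)$ for all $x<|\sigma|$.

The *agreement* of $e$ on $f[n]$ is the length of the longest prefix of $f[n]$ which $\varphi_{e,n}$ extends. It tends to infinity if $\varphi_e=f$ and is bounded otherwise. For an oracle machine $M$, the notation $M^\alpha(\sigma){\downarrow}$ means that the computation halts within $|\alpha|$ steps and queries only positions of $\alpha$.

**Definition 1.** Let $B$ be an oracle.

- $B$ is *high* if $B'\ge_T\mathbb K'$, *high*$_2$ if $B''\ge_T\mathbb K''$, and *low* if $B'\equiv_T\mathbb K$.
- $B$ is *DNR* if it computes a total $d$ with $d(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined.
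- $B$ is *PA-complete* if it computes a total $\{0,1\}$-valued extension of each $\{0,1\}$-valued partial-recursive function.
- $B$ is *hyperimmune-free* if every $B$-recursive function is majorised by a recursive one. Otherwise $B$ has *hyperimmune degree*.
- $B$ is *recursively traceable* if for every $B$-recursive $h$ there is a recursive sequence of canonical indices of finite sets $T_n$ with $|T_n|\le n+1$ and $h(n)\in T_n$ for all $n$.

A set of strings is *dense* if every string has an extension in it. The next fact is one direction of Rupprecht's characterisation of the oracles which compute a meagre class containing all recursive sets.

**Fact 2** (Rupprecht [16]; see also [3, 11]). *Let $B$ be neither high nor DNR, and let $U_0,U_1,\ldots$ be uniformly $B$-r.e. dense subsets of $\mathbb N^*$. Then some recursive function has a prefix in every $U_n$.*

The usual formulation is for binary strings. To obtain this one, code $\xi$ by $0^{\xi(0)}10^{\xi(1)}1\ldots$ and add, for each $n$, the dense set of strings with at least $n$ ones.

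The following property of DNR oracles is standard; compare [11].

**Fact 3.** *Let $B$ be DNR and let $V_0,V_1,\ldots$ be uniformly r.e. finite sets whose sizes have a recursive bound. Then $B$ computes a function $g$ with $g(k)\notin V_k$ for all $k$.*

**Proof.** Let $m\ge1$ bound $|V_k|$, and read numbers as $m$-tuples. For $i=1,\ldots,m$, compute $c_i$ such that $\varphi_{c_i}(c_i)$ is the $i$th component of the $i$th element enumerated into $V_k$, if that element exists. With $d$ as in Definition 1, put $g(k)=\langle d(c_1),\ldots,d(c_m)\rangle$. ∎

## 3 Learnability

As in [5], a learner is a total function $M:\mathbb N^*\to\mathbb N$, and its hypotheses on $f$ are $M(f[0]),M(f[1]),\ldots$. A learner may use an oracle, but its hypotheses are always indices in the unrelativised numbering. $M$ is *consistent at* $\sigma$ if $\varphi_{M(\sigma)}$ extends $\sigma$.

**Definition 4** ([5, 8, 14]). $M$ *explanatorily learns* $f$ if its hypotheses on $f$ converge to an index of $f$. It *partially learns* $f$ if exactly one hypothesis occurs infinitely often on $f$ and this is an index of $f$. A class $\mathcal C\subseteq REC$ belongs to

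- $Ex[B]$ if some $B$-recursive learner explanatorily learns all its members;
- $ConfPart[B]$ if some $B$-recursive learner partially learns all its members and is *confident*, that is, outputs exactly one index infinitely often on every $f\in\mathbb N^{\mathbb N}$;
- $ECC[B]$ if some $B$-recursive learner partially learns all its members and is consistent at almost all prefixes of each $f\in\mathcal C$;
- $EGC[B]$ if some $B$-recursive learner partially learns all its members and is consistent at almost all prefixes of each $f\in\mathbb N^{\mathbb N}$.

The last two criteria are essentially class consistent and essentially globally consistent partial learning.

**Definition 5.** For a criterion $I$, the *inference degree* of $B$ is $\{A:I[A]=I[B]\}$. The oracle $B$ is *trivial* if $I[B]=I[\emptyset]$, and *omniscient* if $REC\in I[B]$.

**Fact 6.**

(a) *$REC\in Ex[B]$ iff $B$ is high* [1].

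(b) *$A$ is trivial for $Ex$ iff $A\le_T G\le_T\mathbb K$ for some 1-generic $G$* [17].

(c) *If $B$ has hyperimmune degree, then some $B$-recursive partial learner for $REC$ is consistent at all strings* [10]. *Hence $B$ is omniscient for $ECC$ and $EGC$.*

(d) *Every oracle omniscient for $ConfPart$ is high$_2$. Every high$_2$ oracle which computes a low PA-complete set is omniscient for $ConfPart$, and some of these oracles are not high* [5].

It is convenient to let learners abstain. The next lemma removes abstentions and superfluous repetitions by the padding used in [5].

**Lemma 7.** *Let $N:\mathbb N^*\to\mathbb N\cup\{?\}$ be $B$-recursive. There is a $B$-recursive learner $M$ with the following properties.*

- *If $N(\sigma)=\,?$, then $M$ is consistent at $\sigma$. Otherwise $\varphi_{M(\sigma)}=\varphi_{N(\sigma)}$.*
- *If $N$ outputs some index infinitely often on $f$, and $e$ is the least such index, then $M$ outputs exactly one index infinitely often on $f$, and this is an index of $\varphi_e$.*

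**Proof.** Replace an abstention at $\sigma$ by an index of $\sigma0^\infty$ larger than $|\sigma|$. This does not change which indices occur infinitely often. If the resulting hypotheses on $f$ are $e_0,e_1,\ldots$, put
$$M(f[n])=pad\bigl(e_n,\ |\{m<n:e_m<e_n\}|\bigr).$$
Indices below $e$ occur finitely often. The counter attached to $e$ is therefore eventually constant, while the counter attached to any larger index tends to infinity. ∎

## 4 Confident partial learning

The first lemma combines the ideas of [5, Theorem 4 and Lemma 15] into a description of the learnable classes.

**Lemma 8.** *$\mathcal C\in ConfPart[B]$ iff there are uniformly $\Pi^0_2(B)$ classes $P_0,P_1,\ldots$ covering $\mathbb N^{\mathbb N}$ and a $B''$-recursive function $b$ such that $\operatorname{ind}(f)\le b(i)$ for all $f\in\mathcal C\cap P_i$.*

**Proof.** Given a confident learner, let $P_i$ consist of the functions on which it outputs $i$ infinitely often, and put $b(i)=i$.

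Conversely, write $b(i)=m$ as $\exists j\,Q(i,m,j)$ with $Q\in\Pi^0_2(B)$. For $k=\langle i,m,j\rangle$, let
$$H_k=\{f:\varphi_k=f\ \text{ or }\ (f\in P_i\text{ and }Q(i,m,j))\}.$$
These classes are uniformly $\Pi^0_2(B)$ and cover $\mathbb N^{\mathbb N}$. If $f\in\mathcal C\cap H_k$, then $\operatorname{ind}(f)\le k$. So for $f\in\mathcal C$, the least $k$ with $f\in H_k$ is $\operatorname{ind}(f)$.

Choose uniformly $B$-recursive sets $R_k$ such that $f\in H_k$ iff infinitely many prefixes of $f$ lie in $R_k$. On $f[n]$, output the least $k\le n$ with $f[n]\in R_k$, and abstain if there is none. On every $f$, the least index output infinitely often is the least $k$ with $f\in H_k$. Apply Lemma 7. ∎

In particular $Ex[B]\subseteq ConfPart[B]$, as in [5, Theorem 6]. Given an explanatory learner, cover $\mathbb N^{\mathbb N}$ by the class on which it diverges and, for all $e,n$, the class on which it outputs $e$ from step $n$ onwards.

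The next notion links the two criteria. The sets $W$ in it are r.e. without an oracle, because the functions to be learnt are recursive.

**Definition 9.** A *$B$-safe approximation* of $A$ is a $B$-recursive sequence of binary strings $\alpha_0,\alpha_1,\ldots$ with $|\alpha_s|\ge s$ and the following property: if an r.e. set $W$ of binary strings contains no prefix of $A$, then $\alpha_s\in W$ for only finitely many $s$.

Taking for $W$ the strings incomparable with a given prefix of $A$ shows that almost all $\alpha_s$ extend that prefix. So the approximation converges to $A$, and $A\le_T B'$.

**Lemma 10.** *If $A$ has a $B$-safe approximation, then $Ex[A]\subseteq Ex[B]$ and $ConfPart[A]\subseteq ConfPart[B]$.*

**Proof.** Let $M^A$ be an explanatory learner. On $f[s]$, the new learner outputs $M^{\alpha_s}(f[n])$ for the largest $n\le s$ for which this converges, and $0$ if there is no such $n$. Suppose that $f$ is recursive and $M^A(f[n])=e$ for all $n\ge n_0$. The set
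$$\{\alpha:\exists n\ge n_0\ [M^\alpha(f[n]){\downarrow}\ne e]\}$$
is r.e. and contains no prefix of $A$. For almost all $s$, the string $\alpha_s$ lies outside this set and $M^{\alpha_s}(f[n_0])$ converges. Thus the new learner converges to $e$.

Now let $M^A$ confidently partially learn $\mathcal C$. Define uniformly $\Pi^0_2(B)$ classes by
$$P_k=\{f:\forall m\ \exists s,n\ge m\ [M^{\alpha_s}(f[n]){\downarrow}=k]\}.$$
If $M^A$ outputs $k$ infinitely often on $f$, then $f\in P_k$, since the approximation converges. So the classes cover $\mathbb N^{\mathbb N}$.

If $f$ is recursive and $M^A(f[n])\ne k$ for all $n\ge n_0$, then
$$\{\alpha:\exists n\ge n_0\ [M^\alpha(f[n]){\downarrow}=k]\}$$
is r.e. and contains no prefix of $A$. Hence $f\notin P_k$. It follows that $f\in\mathcal C\cap P_k$ implies $\varphi_k=f$, and Lemma 8 applies. ∎

The following coding is used for lower bounds in this section and the next two. Identify the natural numbers effectively with *symbols* $(\alpha,e)$, where the *tag* $\alpha$ is a binary string and $e\in\mathbb N$. Given $A$, a symbol is *true* if its tag is a prefix of $A$, and *false* otherwise. An *$\alpha$-string* is a string of symbols all of whose tags extend $\alpha$. If $\alpha$ is not a prefix of $A$, then every $\alpha$-string consists of false symbols. Let
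$$\mathcal C_A=\{f\in REC: f\text{ has a last true symbol }(\alpha,e),\text{ and }\varphi_e=f\}.$$
This class is in $Ex[A]$, since a learner can output the index carried by the latest true symbol.

The next lemma is the central step. It concerns events which can occur only finitely often on members of $\mathcal C_A$, but can always be provoked by symbols with tags close to $A$. The tags which provoke them yield a safe approximation.

**Lemma 11.** *Let $B$ be neither high nor DNR. Suppose that a $B$-r.e. set $R\subseteq\mathbb N^*$, a string $\sigma$ and a prefix $\beta$ of $A$ satisfy the following conditions.*

(i) *No member of $\mathcal C_A$ extending $\sigma$ has infinitely many prefixes in $R$.*

(ii) *For every $\beta$-string $\xi$ and every prefix $\alpha\succeq\beta$ of $A$, there is a non-empty $\alpha$-string $\eta$ with $\sigma\xi\eta\in R$.*

*Then $A$ has a $B$-safe approximation.*

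**Proof.** List the $\beta$-strings effectively as $\xi_0,\xi_1,\ldots$, and put
$$S_i=\{\alpha\succeq\beta:\sigma\xi_i\eta\in R\text{ for some non-empty }\alpha\text{-string }\eta\}.$$
These sets are uniformly $B$-r.e. By (ii), each contains all prefixes of $A$ which extend $\beta$. Let $\alpha_s$ be the first string of length at least $s$ found in $S_0\cap\dots\cap S_s$. This sequence is $B$-recursive.

Suppose that an r.e. set $W$ contains no prefix of $A$ but contains $\alpha_s$ for infinitely many $s$. Let $\Gamma$ be the set of symbols whose tags extend both $\beta$ and some member of $W$. Then $\Gamma$ is an infinite r.e. set of false symbols. For $e,n\in\mathbb N$, let
$$U_{e,n}=\{\eta\in\Gamma^*:|\eta|\ge n\text{ and }\sigma\,(\beta,e)\,\eta\in R\}.$$

Each $U_{e,n}$ is dense in $\Gamma^*$. To see this, take $\xi\in\Gamma^*$, without loss of generality of length at least $n$. The string $(\beta,e)\xi$ is some $\xi_i$. Choose $s\ge i$ with $\alpha_s\in W$. Since $\alpha_s\in S_i$, there is an $\alpha_s$-string $\eta$ with $\sigma(\beta,e)\xi\eta\in R$. All symbols of $\eta$ lie in $\Gamma$, so $\xi\eta\in U_{e,n}$.

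Identify $\Gamma$ with $\mathbb N$ by a recursive one-one enumeration. Fact 2 gives a recursive sequence $g$ of symbols from $\Gamma$ with a prefix in every $U_{e,n}$. The same $g$ serves all $e$. By the Recursion Theorem there is an $e$ with
$$\varphi_e=\sigma\,(\beta,e)\,g.$$
The last true symbol of this function is $(\beta,e)$, so it belongs to $\mathcal C_A$. It has infinitely many prefixes in $R$, contrary to (i). ∎

**Theorem 12.** *Let $B$ be high or not DNR. For every oracle $A$, the following are equivalent.*

(a) $ConfPart[A]\subseteq ConfPart[B]$.

(b) $Ex[A]\subseteq ConfPart[B]$.

(c) $Ex[A]\subseteq Ex[B]$.

(d) *$B$ is high or $A$ has a $B$-safe approximation.*

**Proof.** If $B$ is high, all four statements hold by Fact 6(a). So let $B$ be neither high nor DNR. By Lemma 10, (d) implies (a) and (c). Each of these implies (b), as $Ex[X]\subseteq ConfPart[X]$ for all $X$.

Assume (b), and let $M$ be a $B$-recursive confident partial learner for $\mathcal C_A$. Put $R_d=\{\tau:M(\tau)=d\}$. The claim is that condition (ii) of Lemma 11 holds for some $R_d$, some $\sigma$ and some prefix $\beta$ of $A$.

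Suppose not. Start with $\sigma_0$ and $\beta_0$ empty. Given $\sigma_d$ and a prefix $\beta_d$ of $A$, the failure of (ii) for $R_d$ provides a $\beta_d$-string $\xi$ and a prefix $\beta_{d+1}\succeq\beta_d$ of $A$ such that
$$M(\sigma_d\xi\eta)\ne d\quad\text{for all non-empty }\beta_{d+1}\text{-strings }\eta.$$
Put $\sigma_{d+1}=\sigma_d\,\xi\,(\beta_{d+1},0)$, and let $f$ be the union of all $\sigma_d$. Every symbol of $f$ after the string $\sigma_d\xi$ of step $d$ has a tag extending $\beta_{d+1}$. So $M$ outputs each $d$ only finitely often on $f$. This contradicts confidence, which is required even if $f$ is not recursive.

Fix $d,\sigma,\beta$ as in the claim. Condition (ii) persists when a symbol with tag $\beta$ is appended to $\sigma$. Append one which is not the value of $\varphi_d$ at that position. Then $d$ is not an index of any function extending the new $\sigma$. Since $M$ partially learns $\mathcal C_A$, condition (i) holds as well. Lemma 11 yields (d). ∎

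The hypothesis on $B$ cannot be dropped. If $B$ is a non-high omniscient oracle as in Fact 6(d), then (a) holds for $A=\mathbb K$ while (c) fails.

**Corollary 13.** *An oracle $A$ is trivial for confident partial learning iff $A\le_T G\le_T\mathbb K$ for some 1-generic $G$. For every other $A$, some class in $Ex[A]$ is not confidently partially learnable without an oracle.*

**Proof.** Apply Theorem 12 with $B=\emptyset$, and use Fact 6(b). ∎

The next corollary is the counterpart of Kummer and Stephan's description of the r.e. oracles in explanatory learning [12]. Its second part strengthens [5, Theorem 17], which exhibits a 2-generic high$_2$ oracle that is not omniscient.

**Corollary 14.** *Let $B$ be r.e. or not DNR. For r.e. $A$,*
$$ConfPart[A]\subseteq ConfPart[B]\iff A\le_T B\text{ or }B\text{ is high}.$$
*In particular, such a $B$ is omniscient for confident partial learning iff it is high.*

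**Proof.** By Arslanov's completeness criterion, an r.e. DNR oracle computes $\mathbb K$ and so is high. Thus Theorem 12 applies, and it suffices to show that an r.e. $A$ with a $B$-safe approximation is $B$-recursive.

The set $\{\alpha:\exists x\in A\ [\alpha(x)=0]\}$ is r.e. and contains no prefix of $A$. So there is an $s_0$ such that it contains no $\alpha_s$ with $s\ge s_0$. Then $x\notin A$ iff $\alpha_s(x)=0$ for some $s\ge s_0$. Hence the complement of $A$ is $B$-r.e. and $A\le_T B$. For the last statement, take $A=\mathbb K$. ∎

Almost all oracles, in the sense of measure, are DNR and not high. A majority vote shows that the transfer still holds for almost all $B$ once $A$ is fixed.

**Theorem 15.** *If $\{B:\mathcal C\in ConfPart[B]\}$ is not null, then $\mathcal C\in ConfPart[\emptyset]$. Consequently, for each fixed $A$, statements (a), (b) and (c) of Theorem 12 are equivalent for almost all $B$.*

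**Proof.** For an oracle machine $M$, call $B$ *good* if $M^B$ confidently partially learns $\mathcal C$. The set of good oracles is coanalytic, hence measurable, and has positive measure for some $M$. By Lebesgue's density theorem, after building a finite part of the oracle into $M$, one may assume that its measure exceeds $3/4$.

Let $E_{k,m}(f)$ be the open set of all $B$ such that $M^B(f[n]){\downarrow}\le k$ for some $n\ge m$. These sets decrease with $m$; call their intersection $E_k(f)$. Let $P_k$ consist of the $f$ for which $E_k(f)$ has measure at least $1/2$. Equivalently, for all $m$ and all rational $q<1/2$, the measure of $E_{k,m}(f)$ exceeds $q$. So the $P_k$ are uniformly $\Pi^0_2$.

For each $f$, the sets $E_k(f)$ increase with $k$, and their union contains all good oracles. Thus the $P_k$ cover $\mathbb N^{\mathbb N}$. If $f\in\mathcal C\cap P_k$, then $E_k(f)$ contains a good oracle, so $\operatorname{ind}(f)\le k$. Lemma 8 gives the first assertion.

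If $A$ is trivial, then (a), (b) and (c) hold for all $B$. Otherwise Corollary 13 and the first assertion show that (b), and with it (a) and (c), fails for almost all $B$. ∎

The rest of this section concerns the influence of the double jump. The following necessary condition holds for all pairs of oracles.

**Theorem 16.** *If $ConfPart[A]\subseteq ConfPart[B]$ and $B$ is not omniscient, then every $A''$-recursive function is majorised by a $B''$-recursive function.*

**Proof.** Let $a$ be $A''$-recursive. Write $n\,g$ for the sequence $g$ preceded by $n$, and put
$$\mathcal D=\{n\,g:g\in REC,\ \operatorname{ind}(g)\le a(n)\}.$$
An index of $n\,g$ can be computed from $n$ and an index of $g$. So Lemma 8, with $P_n=\{f:f(0)=n\}$, gives $\mathcal D\in ConfPart[A]$. Let $M$ be a $B$-recursive confident partial learner for $\mathcal D$.

For every $n$ there is a recursive $g$ such that $M$ does not learn $n\,g$. Otherwise the classes
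$$P_k=\{g:M\text{ outputs }k\text{ infinitely often on }n\,g\},$$
with an index of $x\mapsto\varphi_k(x+1)$ as the bound for $P_k$, would show that $B$ is omniscient.

The oracle $B''$ decides whether $\varphi_e$ is total. If it is, then $B''$ finds the index which $M$ outputs infinitely often on $n\,\varphi_e$ and decides whether that index is correct. So $B''$ computes the least $e=b(n)$ such that $\varphi_e$ is total and $M$ fails on $n\,\varphi_e$. This function is not in $\mathcal D$, whence $b(n)>a(n)$. ∎

**Theorem 17.** *Let $A$ and $B$ compute a common PA-complete set $L$. Then $ConfPart[A]\subseteq ConfPart[B]$ iff $B$ is omniscient or every $A''$-recursive function is majorised by a $B''$-recursive function.*

**Proof.** By Theorem 16, only the sufficiency of the growth condition needs proof. As in [5, Theorem 16], extend a universal $\{0,1\}$-valued partial-recursive function to obtain uniformly $L$-recursive sets $Y_0,Y_1,\ldots$ which include all recursive sets. Let $P_{i+1}$ consist of the total function with graph $Y_i$, if there is one, and be empty otherwise. Let $P_0$ consist of the functions whose graph differs from every $Y_i$. These classes are uniformly $\Pi^0_2(L)$ and cover $\mathbb N^{\mathbb N}$, and $P_0$ has no recursive member.

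Let $M$ be an $A$-recursive confident partial learner for $\mathcal C$. The oracle $A''$ decides whether $P_{i+1}$ has a member. If so, this member is $A$-recursive uniformly in $i$, and $A''$ finds the index $a(i+1)$ which $M$ outputs infinitely often on it. Set all other values of $a$ to $0$.

Then $\operatorname{ind}(f)\le a(i)$ for all $f\in\mathcal C\cap P_i$. Take a $B''$-recursive majorant of $a$ and apply Lemma 8. ∎

If $B$ is neither high nor DNR, it can replace only countably many oracles, since by Theorem 12 they are all recursive in $B'$. This fails above a PA-complete set, even without omniscience.

**Corollary 18.** *Let $L$ be low and PA-complete. For $A,B\ge_T L$, one has $ConfPart[A]\subseteq ConfPart[B]$ iff $B$ is high$_2$ or every $A''$-recursive function is majorised by a $B''$-recursive one. The inference degree of $L$ is not omniscient and contains continuum many oracles.*

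**Proof.** Theorem 17 and Fact 6(d) give everything except the cardinality. By the relativised construction of hyperimmune-free degrees [13], there are continuum many $X\ge_T L''$ such that every $X$-recursive function has an $L''$-recursive majorant. Two applications of relativised Friedberg jump inversion give, for each such $X$, an $A\ge_T L$ with $A''\equiv_T X$. Each such $A$ lies in the inference degree of $L$. ∎

## 5 Essentially class consistent partial learning

Gao and Stephan [5, Theorem 26] proved that PA-complete oracles are omniscient for this criterion. A DNR oracle already suffices. The learner below has infinitely many occasions to issue an unverified hypothesis. Only a few of them are harmful, and the oracle is used to avoid those. This resembles the fireworks argument for randomised algorithms [15].

**Theorem 19.** *If $B$ is DNR, then $REC\in ECC[B]$.*

**Proof.** For a finite set $S$, let $am(S)$ be an index of the program which, on input $x$, runs all $\varphi_i(x)$ with $i\in S$ and returns the first value found. Given $f$ and $k$, put
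$$S_k(n)=\{i\le k:\text{there is no }x\le n\text{ with }\varphi_{i,n}(x){\downarrow}\ne f(x)\}.$$
These sets decrease with $n$. Define the *$k$-stages* $n_0<n_1<\dots$ as follows. Put $n_0=k$, and let $n_{j+1}$ be the least $n>n_j$, if there is one, such that

1. $\varphi_{i,n}$ extends $f[n_j]$ for some $i\le k$, and
2. $\varphi_{am(S_k(n_j)),n}$ extends $f[n_j]$, or $S_k(n)\ne S_k(n_j)$.

From $k$ and $f[n]$ one can compute whether $n$ is a $k$-stage, and if so its number $j$. Call $j$ *bad* for $k$ and $f$ if $n_{j+1}$ exists and $S_k(n_{j+1})\ne S_k(n_j)$. At most $k+1$ numbers are bad.

Let $f$ be recursive. If $k<\operatorname{ind}(f)$, condition 1 implies that there are only finitely many $k$-stages. If $k\ge\operatorname{ind}(f)$, each $S_k(n_j)$ contains an index of $f$, so $am(S_k(n_j))$ computes a total function. Either this function extends $f[n_j]$, or a member of $S_k(n_j)$ converges to a wrong value and is eventually removed. Thus all $k$-stages exist. Moreover, $\varphi_{am(S_k(n_j))}$ extends $f[n_j]$ whenever $j$ is not bad.

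Define an r.e. set $V_k$ by running this procedure on each of $\varphi_0,\ldots,\varphi_k$ in place of $f$, as far as their values are defined. Whenever a bad number $j=\langle u,v\rangle$ is found, enumerate $u$ into $V_k$. Then $|V_k|\le(k+1)^2$. By Fact 3, $B$ computes a function $g$ with $g(k)\notin V_k$ for all $k$.

Say that $k$ *speaks* at $n$ if $n$ is a $k$-stage whose number has the form $\langle g(k),v\rangle$. On $f[n]$, output $am(S_k(n))$ for the least $k\le n$ which speaks at $n$, and abstain if there is none.

For recursive $f$, the numbers $k<\operatorname{ind}(f)$ speak only finitely often in total. A number $k\ge\operatorname{ind}(f)$ never speaks at a stage with a bad number. So almost all hypotheses are consistent. The number $k=\operatorname{ind}(f)$ speaks infinitely often, is almost always the least speaker when it does, and has $S_k(n)$ eventually constant. Hence some index is output infinitely often. Every such index is consistent with arbitrarily long prefixes of $f$ and is therefore correct. Lemma 7 completes the proof. ∎

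For lower bounds one needs inconsistencies which can be discovered by a search. Learners which avoid these are known as conforming learners; see [20].

**Definition 20.** $M$ has a *conflict* at $\sigma$ if $\varphi_{M(\sigma)}(x){\downarrow}\ne\sigma(x)$ for some $x<|\sigma|$. A learner without conflicts is *conforming*. An oracle is *conformant* if it computes a conforming partial learner for $REC$.

By Fact 6(c), every oracle of hyperimmune degree is conformant. In particular, every high oracle is conformant.

**Lemma 21.** *Let $N_0,N_1,\ldots$ be uniformly $B$-recursive conforming learners. Suppose that for every recursive $g$ there are $k$ and an index $d$ of $g$ such that $N_k$ outputs $d$ infinitely often on $g$. Then $B$ is conformant.*

**Proof.** On $g[n]$, call $d$ *eligible* if $d=N_k(g[n])$ for some $k\le n$ and the agreement of $d$ on $g[n]$ exceeds the number of times $d$ has been output so far. Output the least eligible index, and abstain if there is none. This learner has no conflicts, and it outputs each wrong index only finitely often.

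Let $d$ be as in the hypothesis. If $d$ is output only finitely often, then it is eligible infinitely often, and so a smaller index is output infinitely often. In either case Lemma 7 applies. ∎

**Proposition 22.** *A recursively traceable oracle is neither DNR nor conformant. In particular, $\emptyset$ is not conformant.*

**Proof.** Let $B$ be recursively traceable. Let $V_k$ be the union of those sets of at most $k+1$ elements whose canonical index is one of $\varphi_0(k),\ldots,\varphi_k(k)$. A function $g$ with $g(k)\notin V_k$ for all $k$ has no trace. So $B$ is not DNR, by Fact 3.

Let $M$ be a $B$-recursive conforming learner. For $d\le n$, consider the finitely many $\tau$ of length $n+1$ with $\tau(x)\le(x+1)^2$ for all $x\le n$. Let $y(d,n)$ be the last entry of the first such $\tau$ with $M(\tau)=d$, and $0$ if there is none.

Tracing $n\mapsto\langle y(0,n),\ldots,y(n,n)\rangle$ gives, effectively in $n$, a set of at most $(n+1)^2$ numbers which contains all $y(d,n)$. Let $f(n)$ be the least number outside this set. Then $f$ is recursive and $f(n)\le(n+1)^2$.

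Suppose that $\varphi_d=f$ and $M(f[n])=d$ for some $n\ge d$. As $M$ is conforming, $f[n]$ is the only string of its length on which $M$ outputs $d$. Hence $y(d,n)=f(n)$, a contradiction. So $M$ does not partially learn $f$. ∎

The next lemma shows that a learner has to take risks after a true symbol. Part (b) is needed in Section 6.

**Lemma 23.** *Let $M$ be a $B$-recursive learner, $\tau$ a string and $\alpha$ a prefix of $A$. Suppose that $M$ partially learns every total $\varphi_k$ of the form $\tau\,(\alpha,k)\,h$, where $h$ consists of false symbols.*

(a) *If $B$ is not conformant, then $M$ has a conflict at $\tau\eta$ for some non-empty $\alpha$-string $\eta$.*

(b) *For every recursive $T:\mathbb N^*\to\mathbb N$, there is a non-empty $\alpha$-string $\eta$ such that $\varphi_{M(\tau\eta),T(\tau\eta)}$ does not extend $\tau\eta$.*

**Proof.** Let $\alpha'$ be the extension of $\alpha$ by one bit which is not a prefix of $A$. For a finite or infinite sequence $\xi$, put
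$$c_k(\xi)=(\alpha,k)\,(\alpha',\xi(0))\,(\alpha',\xi(1))\ldots.$$
For finite $\xi$, this is a non-empty $\alpha$-string. Let $t$ be a recursive function such that $\varphi_{t(d)}(x)$ is the second component of the symbol $\varphi_d(|\tau|+1+x)$.

For each recursive $g$, the Recursion Theorem gives a $k$ with $\varphi_k=\tau c_k(g)$. On this function $M$ outputs a correct index $d$ infinitely often, and $t(d)$ is an index of $g$.

If the conclusion of (a) fails, the learners $N_k(\xi)=t(M(\tau c_k(\xi)))$ are conforming. By the preceding paragraph and Lemma 21, $B$ is then conformant.

Suppose that (b) fails for $T$. Define $N_{k,d}(\xi)=t(d)$ if $\varphi_{d,T(\tau c_k(\xi))}$ extends $\tau c_k(\xi)$. Otherwise let $N_{k,d}(\xi)$ be an index of the nowhere defined function. These learners are conforming and uniformly recursive. For $g,k,d$ as above, $N_{k,d}$ outputs $t(d)$ infinitely often on $g$. By Lemma 21, $\emptyset$ is conformant, contrary to Proposition 22. ∎

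**Theorem 24.** *Let $B$ be neither DNR nor conformant.*

(a) *For every $A$, one has $Ex[A]\subseteq ECC[B]$ iff $Ex[A]\subseteq Ex[B]$. In particular, $B$ is not omniscient for $ECC$.*

(b) *For every $A>_T B$, one has $ECC[B]\subsetneq ECC[A]$.*

**Proof.** Since $B$ is not conformant, it is not high. Also, $Ex[X]\subseteq ECC[X]$ for all $X$, as almost all hypotheses of a successful explanatory learner are correct. This gives one direction of (a).

For the other direction, let $M$ witness $\mathcal C_A\in ECC[B]$. Let $R$ be the $B$-r.e. set of strings at which $M$ has a conflict, and let $\sigma$ and $\beta$ be empty. Condition (i) of Lemma 11 follows from essential class consistency. Condition (ii) follows from Lemma 23(a), as the functions in that lemma belong to $\mathcal C_A$. So $A$ has a $B$-safe approximation, and $Ex[A]\subseteq Ex[B]$ by Lemma 10. Taking $A=\mathbb K$ and using Fact 6(a) shows that $B$ is not omniscient.

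For (b), suppose that $A\ge_T B$ and $ECC[A]=ECC[B]$. Then $A$ is not omniscient, so it is hyperimmune-free by Fact 6(c). By the proof of (a), it has a $B$-safe approximation $(\alpha_s)$.

Now use the argument of Miller and Martin [13]. Let $s(n)$ be the least $s\ge n$ such that $\alpha_s$ agrees with $A$ below $n$. This function is $A$-recursive and so has a recursive majorant $r$. Given $x$, use $B$ to find an $n>x$ such that $\alpha_s(x)$ has the same value for all $s$ with $n\le s\le r(n)$. Such an $n$ exists by convergence, and the value is $\alpha_{s(n)}(x)=A(x)$. Hence $A\le_T B$. ∎

By Proposition 22, the theorem applies to all recursively traceable oracles, of which there are continuum many [19]. The case $B=\emptyset$ gives the following.

**Corollary 25.** *An oracle is trivial for essentially class consistent partial learning iff it is recursive.*

## 6 Essentially globally consistent partial learning

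Global consistency constrains the learner on non-recursive inputs as well. This makes it possible to recover the oracle itself from a learner.

**Theorem 26.** *Suppose that $B$ is not conformant or that $A\oplus B$ is hyperimmune-free. Then $EGC[A]\subseteq EGC[B]$ iff $A\le_T B$.*

**Proof.** Only the direction from left to right needs proof. Let
$$\mathcal F_A=\{f\in REC:f\text{ has a first true symbol }(\alpha,e),\text{ and }\varphi_e=f\}.$$
An $A$-recursive learner abstains until it sees the first true symbol $(\alpha,e)$. Afterwards it outputs $e$ whenever the agreement of $e$ exceeds the number of its earlier outputs, and otherwise abstains. On input $f$ with $\varphi_e=f$, it outputs $e$ infinitely often and always consistently. On any other input it outputs only finitely many hypotheses. By Lemma 7, $\mathcal F_A\in EGC[A]$.

Let $M$ witness $\mathcal F_A\in EGC[B]$. There is a string $\tau$ of false symbols such that $M$ is consistent at $\tau\eta$ for all non-empty strings $\eta$ of false symbols. Otherwise repeated extension would produce a function on which $M$ is inconsistent infinitely often. Lemma 23 applies to this $\tau$ and every prefix $\alpha$ of $A$, since the functions mentioned there belong to $\mathcal F_A$.

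Suppose first that $B$ is not conformant. Then $\alpha$ is a prefix of $A$ iff $M$ has a conflict at $\tau\eta$ for some non-empty $\alpha$-string $\eta$. One direction is Lemma 23(a), and the other follows from the choice of $\tau$.

Suppose next that $A\oplus B$ is hyperimmune-free. For non-empty strings $\eta$ of false symbols, let $h(\tau\eta)$ be the least $s$ such that $\varphi_{M(\tau\eta),s}$ extends $\tau\eta$. Put $h=0$ on all other strings. This function is total and $(A\oplus B)$-recursive, so it has a recursive majorant $T$. By Lemma 23(b) and the choice of $T$, a string $\alpha$ is a prefix of $A$ iff there is a non-empty $\alpha$-string $\eta$ such that $\varphi_{M(\tau\eta),T(\tau\eta)}$ does not extend $\tau\eta$.

In both cases the set of prefixes of $A$ is $B$-r.e. Therefore $A\le_T B$. ∎

**Corollary 27.** *The following hold for essentially globally consistent partial learning.*

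(a) *An oracle is omniscient iff it has hyperimmune degree.*

(b) *For $B\le_T A$, one has $EGC[A]=EGC[B]$ iff $A\equiv_T B$ or $B$ has hyperimmune degree.*

(c) *An oracle is trivial iff it is recursive.*

**Proof.** Oracles of hyperimmune degree are omniscient by Fact 6(c). If $B$ is hyperimmune-free, the relativised construction of [13] gives a hyperimmune-free $A>_T B$. By Theorem 26, $EGC[A]\not\subseteq EGC[B]$, so $B$ is not omniscient. This proves (a).

For the non-trivial direction of (b), let $B\le_T A$, let $B$ be hyperimmune-free, and suppose that $EGC[A]=EGC[B]$. By (a), $A$ is hyperimmune-free as well. Since $A\oplus B\equiv_T A$, Theorem 26 gives $A\le_T B$. Statement (c) is the case $B=\emptyset$. ∎

## 7 Conclusion

The trivial oracles of all three criteria have been determined. Although confident partial learning is stronger than explanatory learning, an oracle which is high or not DNR replaces exactly the same oracles under both criteria. Above a fixed PA-complete set, the non-omniscient inference degrees of confident partial learning depend only on the growth of the functions computed by the double jump. For the two essentially consistent criteria, every non-recursive oracle helps.

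Some cases are not settled here. For confident partial learning, there is no exact comparison when $B$ is DNR and not high and the two oracles have no common PA-complete lower bound. For essential class consistency, Theorem 24(b) compares only oracles above $B$, and it does not cover conformant $B$. For essential global consistency, Theorem 26 and Corollary 27 leave the pairs of hyperimmune-free oracles in which $B$ is conformant and $A\oplus B$ has hyperimmune degree.
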